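# A classification of regular weight rules for multiobjective subgradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study methods for minimizing $m$ Lipschitz coercive functions of $n\ge m+4$ variables that move along a convex combination of one subgradient of each function. The weights are a continuous function of the current point, values and subgradients. We ask which weight rules always produce weakly Pareto optimal cluster points. For convex objectives, and rules analytic in the point and the values, there are exactly two families. The weights must depend on the values alone, and either be proportional to the gradient of a scalarizing function or form a pseudomonotone map. For $m\ge3$ the second family contains rules that are not scalarizations. For quasiconvex objectives and normalized subgradients, all the weight must go to one fixed objective. One additional stored vector removes this obstruction: we give a descent method for Lipschitz quasiconvex objectives that uses no function values and approaches weak Pareto optimality at the optimal dimension-free rate.

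**Keywords** Multiobjective optimization · Subgradient method · Scalarization · Pseudomonotone map · Quasiconvexity

## 1 Introduction

When several functions $f_1,\dots,f_m$ are minimized together, each proposes its own search direction. A first-order method usually reconciles them by a step

$$x^{k+1}=x^k-\alpha_k\sum_{i=1}^m\lambda_i^k s_i^k, \tag{1.1}$$

where $s_i^k$ is a gradient or subgradient of $f_i$ at $x^k$. Designing the method means choosing the weights $\lambda_i^k$ so that the iterates approach the (weakly) Pareto optimal set.

For smooth objectives many choices work, including the steepest descent weights [10, 11] and the classes of rules in [14]. Their attraction is that no scalarization is fixed in advance. Nonsmooth descent methods [12, 20] keep this feature by evaluating the objectives and collecting several subgradients of each. Da Cruz Neto, Da Silva, Ferreira and Lopes [7] analyzed (1.1) itself, for quasiconvex objectives and arbitrary weights bounded away from zero; see also [2] for convex vector problems. The convergence theorem of [7] assumes that every sequence of non-Pareto points is dominated by a single point. For convex coercive objectives this forces a common minimizer (Remark 4.9), so conflicting objectives are not covered.

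Our purpose is to find out which weights work when the objectives conflict. We consider Lipschitz coercive objectives on $\mathbb R^n$, with $n\ge m+4$, and weights that are a continuous function of the current point, values and subgradients. We call such a rule *reliable* if, with the usual diminishing stepsizes, it always generates a bounded sequence whose cluster points are weakly Pareto optimal.

- For convex objectives, a rule analytic in the point and the values is reliable if and only if it depends only on the values and is a scalarization rule or a pseudomonotone map (Theorem 4.6).
- For quasiconvex objectives and normalized subgradients, a rule is reliable if and only if it ignores all objectives but one (Theorem 4.7).

Every other rule of these classes stays away from the weakly Pareto optimal set of some convex problem, from an open set of starting points and for all small stepsizes. We then show that a little memory suffices for Lipschitz quasiconvex problems, in any dimension (Theorem 4.10).

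The closest negative result we know is that of Boudou et al. [3], who prove that only positively affine aggregation preserves the monotonicity of gradient fields. Monotonicity is not needed to reach the Pareto set, as the smooth theory shows. Failures caused by stochastic gradients appear in [23], whereas our subgradients are exact. Gupta et al. [13] show that gradient directions cannot determine two particular bargaining solutions, whereas we accept any weakly Pareto optimal point. As far as we know, no classification of reliable rules has been published.

Section 2 collects definitions and auxiliary facts. Section 3 states the algorithms, and Sect. 4 proves the results. Section 5 discusses the hypotheses.

## 2 Basic assumptions and properties

Let $m\ge2$, $\mathbf 1=(1,\dots,1)\in\mathbb R^m$ and $\Delta=\{\lambda\in\mathbb R^m:\lambda\ge0,\ \langle\lambda,\mathbf 1\rangle=1\}$. Norms are Euclidean, $e_j$ is the $j$th coordinate vector, $t_+=\max\{t,0\}$, and vector inequalities are componentwise. For $F=(f_1,\dots,f_m)$ we consider

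$$\min_{x\in\mathbb R^n}F(x).$$

A point $x$ is *weakly Pareto optimal* if no $y$ satisfies $F(y)<F(x)$. It is *Pareto optimal* if no $y$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. A minimizer of $\langle\lambda,F(\cdot)\rangle$ with $\lambda\in\Delta$ is weakly Pareto optimal, and is Pareto optimal if $\lambda>0$.

**Definition 2.1** The class $\mathcal C$ (respectively, $\mathcal Q$) consists of the maps $F$ whose components are Lipschitz, coercive and convex (respectively, quasiconvex).

We write $\partial f$ for the subdifferential of a convex function. For quasiconvex functions we use the following notion.

**Definition 2.2** The set of *normalized subgradients* of $f$ at $x$ is

$$\partial^\circ f(x)=\{s:\|s\|=1,\ \langle s,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

By separation, this set is nonempty when $f$ is continuous and quasiconvex. If $f$ is convex and $0\ne s\in\partial f(x)$, then $s/\|s\|\in\partial^\circ f(x)$. The next known fact (see [4]) says that $L$ times a normalized subgradient is a Plastria subgradient.

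**Proposition 2.3** *Let $f$ be quasiconvex and $L$-Lipschitz, $s\in\partial^\circ f(x)$ and $f(y)<f(x)$. Then $L\langle s,x-y\rangle\ge f(x)-f(y)$.*

*Proof* If $0\le t<(f(x)-f(y))/L$, then $f(y+ts)<f(x)$, so $\langle s,y-x\rangle+t\le0$. □

We need three more elementary facts.

**Proposition 2.4** *A convex Lipschitz function $f$ on a compact convex set $D$ extends to a convex, Lipschitz and coercive function on $\mathbb R^n$.*

*Proof* Take $x\mapsto\min_{y\in D}\{f(y)+L\|x-y\|\}$, where $L>0$ is a Lipschitz constant of $f$. □

**Proposition 2.5** *Let $W:\mathbb R^n\to\mathbb R$ be $C^1$, let $K=\{W\le1\}$ be compact, and let $\gamma,M>0$. There is $\bar\alpha>0$ with the following property. If $x\in K$, $\|v\|\le M$, and either $W(x)\le1/2$ or $\langle\nabla W(x),v\rangle\le-\gamma$, then $x+\alpha v\in K$ for all $\alpha\in[0,\bar\alpha]$.*

*Proof* We have $W(x+\alpha v)=W(x)+\alpha\langle\nabla W(x),v\rangle+o(\alpha)$, uniformly for $x\in K$ and $\|v\|\le M$. □

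**Proposition 2.6** *Let $\psi\ge0$ be continuous on a closed set containing $\{x^k\}$. Suppose that $\alpha_k>0$, $\|x^{k+1}-x^k\|\le L\alpha_k$, $\sum\alpha_k=\infty$ and $\sum\alpha_k\psi(x^k)<\infty$. Then $\psi$ vanishes at every cluster point of $\{x^k\}$.*

*Proof* Let $\bar x$ be a cluster point with $\psi(\bar x)>0$. For some $r>0$, the sum of $\alpha_k$ over the indices with $\|x^k-\bar x\|\le2r$ is finite. Choose $k_0$ such that $\|x^{k_0}-\bar x\|\le r$ and the tail of this sum from $k_0$ is at most $r/L$. By induction, $\|x^k-\bar x\|\le2r$ for all $k\ge k_0$. This contradicts $\sum\alpha_k=\infty$. □

We now introduce the two families that appear in the classification.

**Definition 2.7** A continuous map $\lambda:\mathbb R^m\to\Delta$ is a *scalarization rule* if $\lambda=\nabla\Phi/\langle\nabla\Phi,\mathbf 1\rangle$ for some $C^2$ function $\Phi$ with $\langle\nabla\Phi,\mathbf 1\rangle>0$. It is *pseudomonotone* if, for all $u,u'$,

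$$\langle\lambda(u),u'-u\rangle\ge0\quad\Longrightarrow\quad\langle\lambda(u'),u'-u\rangle\ge0.$$

If $\lambda$ has Jacobian $J(u)$, we denote by $\beta_u$ the bilinear form $\beta_u(v,v')=\langle v,J(u)v'\rangle$ on the hyperplane $\lambda(u)^\perp$. Part (i) below is a global form of Frobenius' theorem, and part (ii) is a known criterion [5, 15]. We include the short proofs.

**Proposition 2.8** *Let $\lambda:\mathbb R^m\to\Delta$ be $C^2$.*

(i) *If every $\beta_u$ is symmetric, then $\lambda$ is a scalarization rule.*

(ii) *If every $\beta_u$ is positive semidefinite, that is, $\beta_u(v,v)\ge0$ on $\lambda(u)^\perp$, then $\lambda$ is pseudomonotone.*

*Proof* (i) For $v\in\mathbf 1^\perp$ and $\tau\in\mathbb R$, let $\vartheta$ solve

$$\vartheta'(r)=-\langle\lambda(rv+\vartheta(r)\mathbf 1),v\rangle,\qquad\vartheta(0)=\tau.$$

The right-hand side is bounded, so solutions are global and $\tau\mapsto\vartheta(1)$ is an increasing diffeomorphism of $\mathbb R$. Put $\Gamma(r,v,\tau)=rv+\vartheta(r)\mathbf 1$. Then $\Gamma(1,\cdot,\cdot)$ is a $C^2$ diffeomorphism onto $\mathbb R^m$. Hence $\Phi(\Gamma(1,v,\tau))=\tau$ defines a $C^2$ function with $\langle\nabla\Phi,\mathbf 1\rangle>0$.

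Let $\Gamma_r$ be the derivative in $r$, and $\Gamma_v$ the derivative in $v$ along a fixed direction. Put $\omega(r)=\langle\lambda(\Gamma),\Gamma_v\rangle$, so that $\omega(0)=0$. Differentiating the identity $\langle\lambda(\Gamma),\Gamma_r\rangle=0$ in $v$ gives

$$\omega'=\langle J\Gamma_r,\Gamma_v\rangle-\langle J\Gamma_v,\Gamma_r\rangle=\omega\,\big(\langle J\Gamma_r,\mathbf 1\rangle-\langle J\mathbf 1,\Gamma_r\rangle\big).$$

The second equality holds by symmetry, because $\Gamma_r$ and $\Gamma_v-\omega\mathbf 1$ lie in $\lambda(\Gamma)^\perp$. Thus $\omega\equiv0$, and $\lambda$ is normal to the level sets of $\Phi$.

(ii) Put $v=u'-u$ and $\omega(r)=\langle\lambda(u+rv),v\rangle$. Since $v-\omega(r)\mathbf 1\in\lambda(u+rv)^\perp$, we have $\omega'=\langle v,Jv\rangle\ge-C|\omega|$ on $[0,1]$ for some $C$. By Gronwall's inequality, $\omega(0)\ge0$ implies $\omega(1)\ge0$. □

*Example 1* For $m\ge3$, neither family contains the other. Let $\Lambda_i(u)=\exp(u_i)$ for $i\ne3$, and

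$$\Lambda_3(u)=\exp(u_3)+\exp\big((u_1+u_3)/2\big).$$

The quadratic form of the Jacobian of $\Lambda$ is

$$\sum_i\exp(u_i)v_i^2+\tfrac12\exp\big((u_1+u_3)/2\big)v_3(v_1+v_3)\ge0.$$

So $\Lambda$ is monotone and $\lambda=\Lambda/\langle\Lambda,\mathbf 1\rangle$ is pseudomonotone. In the first three variables, $\langle\Lambda,\operatorname{curl}\Lambda\rangle=-\Lambda_2\,\partial_1\Lambda_3\ne0$. Hence $\lambda$ is not proportional to a gradient, even locally. Conversely, the strictly concave function $\Phi(u)=-\sum_i\exp(-u_i)$ gives a scalarization rule that violates pseudomonotonicity at any two distinct points of a level set.

## 3 The algorithms

A *rule* is a map $\lambda(x,u,S)\in\Delta$, where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $S=(s_1,\dots,s_m)\in(\mathbb R^n)^m$. We consider two settings.

- In the *convex setting*, $F\in\mathcal C$, and $S$ is *admissible* at $x$ if $s_i\in\partial f_i(x)$ for all $i$.
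- In the *quasiconvex setting*, $F\in\mathcal Q$, and $S$ is admissible at $x$ if $s_i\in\partial^\circ f_i(x)$ for all $i$. Here the rule is defined only for tuples of unit vectors.

**Algorithm A**

1. **Initialization.** Choose $x^0\in\mathbb R^n$ and positive stepsizes with

$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty. \tag{3.1}$$

2. **Iterative step.** Take $S^k$ admissible at $x^k$, put $\lambda^k=\lambda(x^k,F(x^k),S^k)$, and define $x^{k+1}$ by (1.1).

**Definition 3.1** A rule is *reliable* in a setting if, for every $F$ of that setting, every sequence generated by Algorithm A is bounded and has only weakly Pareto optimal cluster points.

**Definition 3.2** A rule *has a trap* if there are $F\in\mathcal C$, a compact set $K$ with nonempty interior, admissible tuples $S(x)$ for $x\in K$, and $\bar\alpha>0$, such that $K$ contains no weakly Pareto optimal point and

$$x-\alpha\sum_i\lambda_i\big(x,F(x),S(x)\big)s_i(x)\in K\qquad\text{for all }x\in K,\ \alpha\in[0,\bar\alpha].$$

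*Remark 3.3* A rule with a trap is not reliable: start in $K$ and take $\alpha_k=\bar\alpha/(k+1)$. No adaptive choice of stepsizes in $[0,\bar\alpha]$ helps. Note that the problem in a trap is convex in both settings.

The second algorithm stores a target $z^k$. The iterate advances toward the target when no objective objects. Otherwise, the objections are used to move the target.

**Algorithm B**

1. **Initialization.** Choose $x^0=z^0\in\mathbb R^n$ and nonincreasing positive stepsizes $\alpha_k$.
2. **Iterative step.** Let $y^k$ be the point of the segment $[x^k,z^k]$ at distance $\min\{\alpha_k,\|z^k-x^k\|\}$ from $x^k$. Take $s_i^k\in\partial^\circ f_i(y^k)$ for each $i$, and put
$$I_k=\{i:\langle s_i^k,z^k-x^k\rangle\ge0\}.$$

   (a) **Serious step.** If $I_k=\emptyset$, set $x^{k+1}=y^k$ and $z^{k+1}=z^k$.

   (b) **Null step.** Otherwise, take any convex combination $d^k$ of $\{s_i^k:i\in I_k\}$, and set $x^{k+1}=x^k$ and $z^{k+1}=z^k-\alpha_kd^k$.

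*Remark 3.4* Letting the iterate follow an auxiliary subgradient sequence is an idea from scalar convex optimization [6, 22]. The terms "serious" and "null" come from bundle methods.

## 4 Convergence analysis

We begin by showing that both families of Definition 2.7 work.

**Theorem 4.1** *Scalarization rules and pseudomonotone rules are reliable in the convex setting, in every dimension. If the rule has positive components, all cluster points are Pareto optimal.*

*Proof* Let $L$ be a Lipschitz constant of all the $f_i$. For every $p\in\mathbb R^n$, the subgradient inequality gives

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-2\alpha_k\langle\lambda^k,F(x^k)-F(p)\rangle+L^2\alpha_k^2. \tag{4.1}$$

Choose $R$ such that $F(x)\ge F(0)$ for $\|x\|\ge R$. If $\|x^k\|\ge R$, then $\|x^{k+1}\|^2\le\|x^k\|^2+L^2\alpha_k^2$. Otherwise $\|x^{k+1}\|\le R+L\alpha_k$. So the sequence is bounded by (3.1). Let $\Omega$ be a closed ball whose interior contains the closure of the sequence, and let $\bar x$ be a cluster point.

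Suppose that $\lambda$ is pseudomonotone. The map $x\mapsto\arg\min_\Omega\langle\lambda(F(x)),F(\cdot)\rangle$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $p$. Pseudomonotonicity gives

$$\psi(x):=\langle\lambda(F(x)),F(x)-F(p)\rangle\ge0\qquad(x\in\Omega).$$

By (4.1), $\sum\alpha_k\psi(x^k)<\infty$, so $\psi(\bar x)=0$ by Proposition 2.6. A second use of pseudomonotonicity gives $\langle\lambda(F(p)),F(p)-F(\bar x)\rangle\ge0$. Thus the interior point $\bar x$ minimizes the convex function $\langle\lambda(F(p)),F(\cdot)\rangle$ on $\Omega$, and hence on $\mathbb R^n$.

Suppose now that $\lambda$ is a scalarization rule. We use the envelope argument of Davis and Drusvyatskiy [9]. Put $\varphi=\Phi\circ F$, $a(x)=\langle\nabla\Phi(F(x)),\mathbf 1\rangle$ and $\bar a=\max_\Omega a$. By Taylor's formula there is $C>0$ such that, for $x,p\in\Omega$,

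$$\big|\varphi(p)-\varphi(x)-a(x)\langle\lambda(F(x)),F(p)-F(x)\rangle\big|\le C\|p-x\|^2. \tag{4.2}$$

Let $\hat\varphi(x)=\min_{p\in\Omega}\{\varphi(p)+C\|p-x\|^2\}$. The function $\psi=\varphi-\hat\varphi$ is continuous and nonnegative on $\Omega$. If $p^k$ attains the minimum for $x^k$, then (4.2) gives $\langle\lambda^k,F(x^k)-F(p^k)\rangle\ge\psi(x^k)/\bar a$. By (4.1),

$$\hat\varphi(x^{k+1})\le\varphi(p^k)+C\|x^{k+1}-p^k\|^2\le\hat\varphi(x^k)-\frac{2C}{\bar a}\alpha_k\psi(x^k)+CL^2\alpha_k^2.$$

Again $\sum\alpha_k\psi(x^k)<\infty$ and $\psi(\bar x)=0$. Together with (4.2), this yields

$$a(\bar x)\langle\lambda(F(\bar x)),F(p)-F(\bar x)\rangle\ge-2C\|p-\bar x\|^2\qquad(p\in\Omega).$$

So the convex function $\langle\lambda(F(\bar x)),F(\cdot)\rangle$ has nonnegative directional derivatives at $\bar x$, and $\bar x$ minimizes it. □

All our traps are built from one oscillator. Write points of $\mathbb R^4$ as $\xi=(y,w)$, with $y,w\in\mathbb R^2$. The variable $y$ will circulate, while $w$ will always offer a common descent direction.

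**Lemma 4.2** *Let $D=\{\xi\in\mathbb R^4:\|\xi\|\le4\}$. There are a polynomial $g$, a $C^1$ function $V\ge0$ that vanishes somewhere, and $\gamma>0$ such that:*

(a) *$g+y_1^2-y_2^2/8$ has a positive definite Hessian on $D$;*

(b) *$T=\{V\le1\}$ is a compact subset of the interior of $D$, and $\nabla_wg\ne0$ on $T$;*

(c) *the field $Y=-\nabla g+(-y_2,y_1,0,0)$ satisfies $\langle\nabla V,Y\rangle\le-\gamma$ wherever $1/4\le V\le1$.*

*Proof* Put

$$X(y)=(y_1-y_2,\ y_1-\tfrac12y_2)-\|y\|^2y,\qquad P(y)=y_1^2-\tfrac32y_1y_2+y_2^2.$$

Direct computation gives

$$\tfrac14\|y\|^2\le P\le\tfrac74\|y\|^2,\qquad y_1X_2-y_2X_1=P,\qquad\langle\nabla P,X\rangle=(\tfrac12-2\|y\|^2)P. \tag{4.3}$$

Let $\phi(t)=(2-64t)_+^2+(t-1)_+^2$ and $U=\phi\circ P$. On the compact set $\{U\le1\}=\{1/64\le P\le2\}$ we have $\|y\|^2\le8$ and $X\ne0$. Fix $\kappa\in(0,1/2]$ with $\|X\|\ge3\kappa$ on this set. For small $\mu>0$, define

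$$g=-\frac{y_1^2}2+\frac{y_2^2}4+\frac{\|y\|^4}4+\frac\mu2\|w-X(y)\|^2,\qquad V=U(y)+\frac{\|w-\mu y\|^2}{\kappa^2}.$$

Then $V=0$ where $P=1$ and $w=\mu y$. The $O$-terms below are uniform on $D$.

The second derivative of $g+y_1^2-y_2^2/8$ in a direction $(v,v')\ne0$ is at least

$$\big(\tfrac14-O(\mu)\big)\|v\|^2+\mu\|v'-X'(y)v\|^2,$$

which is positive for small $\mu$. This proves (a).

If $\mu\le\kappa/3$, then $\|w\|\le2\kappa$ on $T$. Hence $\|\xi\|\le3$ and $\nabla_wg=\mu(w-X(y))\ne0$ there. This proves (b).

For (c), note that $Y=(X(y)+O(\mu),\,-\mu(w-X(y)))$, and let a dot denote the derivative along $Y$. By (4.3), $\langle\nabla P,X\rangle\ge1/256$ when $1/64\le P\le1/32$, and $\langle\nabla P,X\rangle\le-1/2$ when $1\le P\le2$. On these ranges $\phi'(P)$ is nonpositive and nonnegative, respectively, and it vanishes between them. Also $|\phi'(P)|\ge2\sqrt U\ge2U$ on $T$. So, for small $\mu$,

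$$\dot U\le-|\phi'(P)|/512\le-U/256\qquad\text{on }T.$$

The vector $d=w-\mu y$ satisfies $\dot d=-\mu d+O(\mu^2)$. Therefore $\dot V\le-2\mu V+O(\mu^2)$ on $T$ for small $\mu$, and (c) holds with $\gamma=\mu/4$. □

We keep these objects fixed, and put $b=(6,2,0,0)$ and $q=g+3y_1^2+y_1y_2$. The function $q$ is the function in (a) plus $(4y_1+y_2)^2/8$, so its Hessian is positive definite on $D$. Moreover,

$$Y=-\nabla q+y_1b. \tag{4.4}$$

The next proposition shows that any reaction of the weights to the subgradients can be used to drive the oscillator. Additional variables $z$ show the rule whichever subgradients we choose, and a common exact penalty keeps these variables near zero. The steering follows the extremal aiming principle of differential games [17]. A list of vectors is *$\eta$-close* to another if corresponding entries are at distance at most $\eta$.

**Proposition 4.3** *Let $\bar x\in\mathbb R^n$, $\bar u,c\in\mathbb R^m$ and $\eta>0$. Let the vectors of two tuples $S^+,S^-$ span a subspace of dimension at most $n-4$. Then there are $F\in\mathcal C$, a compact set $K$ with nonempty interior, subgradients $s_i(x)\in\partial f_i(x)$ bounded away from zero on $K$, and $\bar\alpha>0$ with the following properties. The set $K$ contains no weakly Pareto optimal point. Moreover, $x-\alpha\sum_i\lambda_is_i(x)\in K$ whenever $x\in K$, $\alpha\in[0,\bar\alpha]$ and $\lambda\in\Delta$ satisfies, for both signs,*

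$$(x,F(x),S(x))\text{ is }\eta\text{-close to }(\bar x,\bar u,S^\pm)\quad\Longrightarrow\quad\pm\langle c,\lambda\rangle\ge4. \tag{4.5}$$

*Proof* It suffices to prove the statement with the premise of (4.5) replaced by "$S(x)$ is $\eta$-close to $S^\pm$". Indeed, we may then replace $F$, $K$ and $\bar\alpha$ by $\bar u+tF((\cdot-\bar x)/t)$, $\bar x+tK$ and $t\bar\alpha$. Subgradients are unchanged, and for small $t>0$ the pair $(x,F(x))$ is $\eta$-close to $(\bar x,\bar u)$ on the new set.

Choose orthonormal coordinates $x=(\xi,z)\in\mathbb R^4\times\mathbb R^{n-4}$ such that all $s_i^\pm$ lie in the second factor. Put

$$\sigma(\xi)=\langle\nabla V(\xi),b\rangle,\qquad\tau=\frac{\gamma}{2(4+\max_i|c_i|)}.$$

Take a smooth $\chi:\mathbb R^4\to[0,1]$ equal to $1$ on $\{\sigma\le-\tau\}$ and to $0$ on $\{\sigma\ge\tau\}$. Let $\nu_i=\chi s_i^++(1-\chi)s_i^-$ and

$$h_i(\xi,z)=\varepsilon\big(q(\xi)-c_i\langle b,\xi\rangle\big)+\langle\nu_i(\xi),z\rangle+\frac B2\|z\|^2,\qquad f_i=h_i+H(\|z\|-r)_+.$$

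We choose positive constants in the order $\varepsilon,B,\rho,r,H$.

First take $\varepsilon$ such that $\varepsilon\|\nabla q-c_ib\|\le\eta/2$ on $D$ for all $i$. At $z=0$, the Hessian of $h_i$ has diagonal blocks $\varepsilon\nabla^2q$ and $BI$, and its other blocks do not depend on $B$. Take $B$ so large that these Hessians are positive definite on $D\times\{0\}$. They remain so on $D\times\{\|z\|\le2\rho\}$ for small $\rho$. We have

$$\nabla h_i(\xi,z)=\big(\varepsilon(\nabla q-c_ib),\ \nu_i(\xi)\big)+O(\|z\|).$$

Using Lemma 4.2(b), decrease $\rho$ so that, on $T\times\{\|z\|\le\rho\}$,

$$\|\nabla h_i-(0,\nu_i)\|\le\eta, \tag{4.6}$$

$$\langle\nabla_wh_i,\nabla_wg\rangle>0, \tag{4.7}$$

$$\big|\langle\nabla V,\nabla_\xi h_i-\varepsilon(\nabla q-c_ib)\rangle\big|\le\varepsilon\gamma/4. \tag{4.8}$$

Let $M$ bound all $\|\nabla h_i\|$ and $|\langle\nabla V,\nabla_\xi h_i\rangle|$ on this set. Choose $r\le\rho/2$, and then $H\ge M$, such that

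$$\frac{2rM}{\rho^2}\le\frac{\varepsilon\gamma}8,\qquad M-\frac{2r(H-M)}{\rho^2}\le-\frac{\varepsilon\gamma}8. \tag{4.9}$$

Extend the $f_i$ from $D\times\{\|z\|\le2\rho\}$ by Proposition 2.4. Put $W=V(\xi)+\|z\|^2/\rho^2$ and $K=\{W\le1\}$, which is contained in $T\times\{\|z\|\le\rho\}$. On $K$, select $s_i=\nabla h_i$ if $\|z\|\le r$, and $s_i=\nabla h_i+(0,Hz/\|z\|)$ otherwise. By (4.7), these subgradients are bounded away from zero. Also by (4.7), a small move of $w$ along $-\nabla_wg$ decreases every $f_i$. So no point of $K$ is weakly Pareto optimal.

Let $1/2\le W(x)\le1$, let $\lambda$ satisfy the hypothesis, and put $v=-\sum_i\lambda_is_i(x)$. By Proposition 2.5, it remains to prove that $\langle\nabla W,v\rangle\le-\varepsilon\gamma/8$.

If $\|z\|>r$, then $\langle\nabla W,v\rangle\le M-2\|z\|(H-M)/\rho^2$, and (4.9) gives the claim.

If $\|z\|\le r$, then $V(\xi)\ge1/4$. Put $\theta=\langle c,\lambda\rangle$. By (4.4) and Lemma 4.2(c),

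$$\langle\nabla V,-\nabla q+\theta b\rangle\le-\gamma+(\theta-y_1)\sigma.$$

If $\sigma\le-\tau$, then $S(x)$ is $\eta$-close to $S^+$ by (4.6), so $\theta\ge4\ge y_1$. If $\sigma\ge\tau$, then likewise $\theta\le-4\le y_1$. In both cases $(\theta-y_1)\sigma\le0$. If $|\sigma|<\tau$, this product is at most $\gamma/2$. Hence (4.8) and (4.9) give

$$\langle\nabla W,v\rangle\le-\frac{\varepsilon\gamma}2+\frac{\varepsilon\gamma}4+\frac{2rM}{\rho^2}\le-\frac{\varepsilon\gamma}8.\qquad\square$$

**Corollary 4.4** *Let $S^+,S^-$ be as in Proposition 4.3. Suppose that a rule is continuous at $(\bar x,\bar u,S^+)$ and at $(\bar x,\bar u,S^-)$, with different values there. Then it has a trap in the convex setting, with subgradients bounded away from zero.*

*Proof* The two values $\lambda^\pm$ are distinct points of $\Delta$, so they are linearly independent. Choose $c$ with $\langle c,\lambda^\pm\rangle=\pm5$. By continuity, the weights of the rule satisfy (4.5) for small $\eta$. □

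We turn to the dependence on the point and on the values.

**Proposition 4.5** *Let $n\ge4$, and let $\lambda(x,u)$ be a $C^1$ rule that does not depend on $S$. It has a trap in the convex setting in each of the following cases:*

(i) *its derivative in $x$ is nonzero at some $(\bar x,\bar u)$;*

(ii) *it does not depend on $x$, and some $\beta_{\bar u}$ is neither symmetric nor positive semidefinite.*

*Proof* Write $\zeta=(\xi,z)\in\mathbb R^4\times\mathbb R^{n-4}$. Put $W=V(\xi)+\|z\|^2$, $K=\{W\le1\}$ and $\hat Y=(Y,-Bz)$. Where $1/2\le W\le1$, we have $V\ge1/4$ or $\|z\|^2\ge1/4$. So, for a large $B$, we have $\langle\nabla W,\hat Y\rangle\le-\gamma$ there. By Proposition 2.5, $K$ is invariant under small steps along any field that is uniformly close enough to $\hat Y$ on $K$.

In each case we give polynomials $f_i$, depending on a small $t>0$ and convex for $\zeta\in D\times\{\|z\|\le2\}$, such that

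$$-\sum_i\lambda_i(x,F(x))\nabla f_i(x)=t^2\big(\hat Y(\zeta)+o(1)\big)\qquad(t\to0), \tag{4.10}$$

uniformly for $\zeta\in K$. Their $w$-gradients will be positive multiples of $\nabla_wg$, so no point with $\zeta\in K$ is weakly Pareto optimal. Fixing a small $t$ and applying Proposition 2.4 then gives a trap.

(i) Let $\bar\lambda=\lambda(\bar x,\bar u)$, and let $E\ne0$ be the derivative in $x$ at this point. Its range lies in $\mathbf 1^\perp$, so it is not contained in $\mathbb R\bar\lambda$. Hence there is $c\perp\bar\lambda$ with $\|E^{\top}c\|=1$. Choose orthonormal coordinates whose first vector is $E^\top c$. For $x=\bar x+t\zeta$, put

$$f_i(x)=\bar u_i-t^2c_i\langle b,\xi\rangle+t^3\Big(q(\xi)+\frac B2\|z\|^2\Big).$$

Then $\nabla f_i(x)=(t^2\nabla q-tc_ib,\ t^2Bz)$. Since $F(x)-\bar u=O(t^2)$, we have $\langle c,\lambda(x,F(x))\rangle=ty_1+o(t)$. Now (4.10) follows from (4.4).

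(ii) Write $\beta=\beta_{\bar u}$. The set $\{a:\beta(a,a)<0\}$ is nonempty and open in $\lambda(\bar u)^\perp$, and the kernel of the skew part of $\beta$ is a proper subspace. So there are $a,a'\in\lambda(\bar u)^\perp$ with $\beta(a,a)<0$ and $\beta(a,a')-\beta(a',a)=2$. Adding a multiple of $a$ to $a'$, we arrange that

$$\beta(a,a')=1,\qquad\beta(a',a)=-1.$$

Replacing $(a,a')$ by $(ra,a'/r)$ with $r$ large, we also get $\beta(a,a)\le-2$ and $\beta(a',a')\le1/4$. By Lemma 4.2(a), the function

$$\tilde q=g-\tfrac12\beta(a,a)y_1^2-\tfrac12\beta(a',a')y_2^2$$

is convex on $D$. For $x=\zeta$, put

$$f_i(x)=\bar u_i+t(a_iy_1+a_i'y_2)+t^2\Big(\tilde q(\xi)+\frac B2\|z\|^2\Big).$$

Then $\lambda(F(x))=\lambda(\bar u)+tJ(\bar u)(y_1a+y_2a')+o(t)$. The $\xi$-component of $t^{-2}\sum_i\lambda_i\nabla f_i$ is therefore

$$\big(\beta(a,a)y_1+y_2,\ -y_1+\beta(a',a')y_2,\ 0,\ 0\big)+\nabla\tilde q+o(1)=-Y+o(1),$$

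and its $z$-component is $Bz$. This is (4.10). □

We can now prove the two main results.

**Theorem 4.6** *Let $n\ge m+4$. Let $\lambda$ be a continuous rule such that $(x,u)\mapsto\lambda(x,u,0)$ is real analytic. In the convex setting, the following are equivalent:*

(i) *the rule is reliable;*

(ii) *the rule has no trap;*

(iii) *the rule depends only on $u$, and it is a scalarization rule or is pseudomonotone.*

*In particular, a continuous rule that depends only on the subgradients is reliable if and only if it is constant.*

*Proof* Theorem 4.1 gives (iii)⇒(i), and Remark 3.3 gives (i)⇒(ii).

Assume (ii). Any tuple $S$ spans at most $m\le n-4$ dimensions. Corollary 4.4, with $S^+=S$ and $S^-=0$, shows that $\lambda(x,u,S)=\lambda(x,u,0)$. By Proposition 4.5, $\lambda$ depends only on $u$, and each $\beta_u$ is symmetric or positive semidefinite.

The map $\Pi_uv=v-\langle\lambda(u),v\rangle\mathbf 1$ projects $\mathbb R^m$ onto $\lambda(u)^\perp$. The matrix $G(u)=\Pi_u^\top J(u)\Pi_u$ is analytic in $u$, and it is symmetric, or positive semidefinite, exactly when $\beta_u$ is. If $G-G^\top$ vanishes identically, Proposition 2.8(i) applies. Otherwise, by analyticity, $G-G^\top\ne0$ on a dense set. There $G$ is positive semidefinite, and by continuity it is so everywhere. Then Proposition 2.8(ii) applies.

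For the last statement, note that $\lambda(\cdot,\cdot,0)$ is then constant, hence analytic, and that constant rules are scalarization rules. □

**Theorem 4.7** *Let $n\ge m+4$. In the quasiconvex setting, a continuous rule is reliable if and only if $\lambda\equiv e_j$ for some $j$. Every other continuous rule has a trap. No continuous rule guarantees a Pareto optimal cluster point, even for $F\in\mathcal C$.*

*Proof* Suppose that $\lambda(\bar x,\bar u,\bar S)$ is not a vertex of $\Delta$. After relabeling, its first component $\ell$ lies in $(0,1)$. For a tuple $S$ of nonzero vectors, let $\hat S=(s_i/\|s_i\|)_i$ and

$$\pi=\sum_j\frac{\lambda_j(x,u,\hat S)}{\|s_j\|},\qquad\tilde\lambda_i(x,u,S)=\frac{\lambda_i(x,u,\hat S)}{\pi\|s_i\|}. \tag{4.11}$$

Define $\tilde\lambda$ arbitrarily on the other tuples. Take $S^+=\bar S$ and $S^-=(2\bar s_1,\bar s_2,\dots,\bar s_m)$. The rule $\tilde\lambda$ is continuous at $(\bar x,\bar u,S^\pm)$, and its first components there are $\ell$ and $\ell/(2-\ell)\ne\ell$. By Corollary 4.4, it has a trap on which $\pi$ is bounded. A step of size $\alpha$ with $\lambda$ and $\hat S$ is a step of size $\alpha\pi$ with $\tilde\lambda$ and $S$. So $\lambda$ has a trap in the quasiconvex setting.

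A continuous rule without a trap therefore takes only vertex values. Its domain is connected, so it is constant.

Conversely, let $\lambda\equiv e_j$, and let $\delta_k$ be the distance from $x^k$ to the compact set $\arg\min f_j$. Then

$$\delta_{k+1}^2\le\delta_k^2-\frac{2\alpha_k}L\big(f_j(x^k)-\min f_j\big)+\alpha_k^2.$$

This classical estimate (cf. [16]) follows from Proposition 2.3 if $\delta_k>0$, and is immediate if $\delta_k=0$. Hence the sequence is bounded. By Proposition 2.6, its cluster points minimize $f_j$, so they are weakly Pareto optimal.

For the last claim only $\lambda\equiv e_j$ remains to be considered. Let $f_j$ be the distance to the segment $[-e_1,e_1]\subset\mathbb R^n$, and let $f_i(x)=\|x\|$ for $i\ne j$. The only Pareto optimal point is $0$. A run that starts on the line $e_1+\mathbb Re_2$ and uses $s_j^k=\pm e_2$ never leaves that line. □

For the algorithm of [7], the failure does not depend on how the weights are chosen. They may use the whole history and full knowledge of $F$.

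**Corollary 4.8** *Let $n\ge5$ and $0<\delta\le1/m$. There are $F\in\mathcal C$, a compact set $K$ with nonempty interior and no weakly Pareto optimal point, a selection of normalized subgradients on $K$, and $\bar\alpha>0$ with the following property. Every sequence (1.1) that uses this selection, with $x^0\in K$, $0<\alpha_k\le\bar\alpha$, $\lambda^k\in\Delta$ and $\lambda_i^k\ge\delta$, stays in $K$.*

*Proof* Take $S^+=(e_1,te_1,\dots,te_1)$ and $S^-=(te_1,e_1,\dots,e_1)$. Given weights $\lambda_i\ge\delta$, define $\tilde\lambda$ as in (4.11). For large $t$ and small $\eta$, uniformly in these weights, $\tilde\lambda_1\ge3/4$ when $S$ is $\eta$-close to $S^+$, and $\tilde\lambda_1\le1/4$ when $S$ is $\eta$-close to $S^-$. So $\tilde\lambda$ satisfies (4.5) with $c=(8,-8,\dots,-8)$. Apply Proposition 4.3 and rescale the steps as in Theorem 4.7. □

*Remark 4.9* Multiplied by a common Lipschitz constant $L$, the selected vectors are Gutiérrez subgradients of norm $L$. So these sequences, under (3.1), are runs of the algorithm of [7]. There is no contradiction, because Assumption 4.1 of [7] holds for $F\in\mathcal C$ only if the objectives have a common minimizer.

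Indeed, applied to a dense sequence of non-Pareto points, that assumption gives $p$ with $F(p)\le F(x)$ for every non-Pareto $x$. Suppose that $f_i(p+v)<f_i(p)$ for some $i$ and $v$. Let $t^*<\infty$ be the supremum of the $t>0$ for which some $f_j(p+tv)<f_j(p)$. By convexity, on a left neighborhood of $t^*$ all the functions $t\mapsto f_j(p+tv)$ are nondecreasing, and one is strictly increasing. The corresponding points are not Pareto optimal, and some of them violate $F(p)\le F(x)$, a contradiction.

Finally, we show that Algorithm B escapes the obstruction of Theorem 4.7. It treats all objectives alike and never increases any of them. Call $f$ *strictly quasiconvex* if it is quasiconvex and $f((x+y)/2)<\max\{f(x),f(y)\}$ for $x\ne y$.

**Theorem 4.10** *Let $f_1,\dots,f_m$ be quasiconvex and $L$-Lipschitz on $\mathbb R^n$, with $n$ arbitrary. Let $\{x^k\}$ be generated by Algorithm B.*

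(i) *$F(x^{k+1})\le F(x^k)$ for all $k$.*

(ii) *If $R>0$, $N\ge1$ and $\alpha_k=R/\sqrt N$ for $k<N$, then*

$$\max_{\|p-x^0\|\le R}\ \min_i\big(f_i(x^N)-f_i(p)\big)\le\frac{3LR}{\sqrt N}.$$

(iii) *If $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then every cluster point is weakly Pareto optimal. If, in addition, the $f_i$ are strictly quasiconvex and $\{F\le F(x^0)\}$ is bounded, then $\{x^k\}$ converges to a Pareto optimal point.*

*Proof* (i) At a serious step, $\langle s_i^k,x^k-y^k\rangle>0$ for all $i$. By Definition 2.2, $f_i(x^k)\ge f_i(y^k)$. A null step does not change $x^k$.

For the other parts we need two estimates. Let $A_N$ be the sum of $\alpha_k$ over the null steps $k<N$. The distance $\|z^k-x^k\|$ starts at zero and grows by at most $\alpha_k$ at a null step. Each serious step reduces it by the length of that step. So the serious steps of full length $\alpha_k$ contribute at most $A_N$ to $\sum_{k<N}\alpha_k$.

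A shorter serious step ends with $x^{k+1}=z^{k+1}$, and a step that begins with $x^k=z^k$ is null. Thus each short step can be matched with a distinct earlier null step, whose stepsize is at least as large. Hence

$$A_N\ge\frac13\sum_{k<N}\alpha_k. \tag{4.12}$$

Next, let $k$ be a null step, and suppose that $F(x^k)\ge F(p)+L\rho\mathbf 1$ with $\rho>\alpha_k$. Then $f_i(y^k)-f_i(p)\ge L(\rho-\alpha_k)>0$, so $\langle s_i^k,y^k-p\rangle\ge\rho-\alpha_k$ by Proposition 2.3. For $i\in I_k$ we also have $\langle s_i^k,z^k-y^k\rangle\ge0$. Therefore $\langle d^k,z^k-p\rangle\ge\rho-\alpha_k$, and

$$\|z^{k+1}-p\|^2\le\|z^k-p\|^2-\alpha_k(2\rho-3\alpha_k). \tag{4.13}$$

(ii) Let $\alpha=R/\sqrt N$, $\|p-x^0\|\le R$ and $L\rho=\min_i(f_i(x^N)-f_i(p))$. We may assume $2\rho>3\alpha$. By (i), (4.13) holds at every null step $k<N$. Summing and using (4.12) gives $(2\rho-3\alpha)N\alpha/3\le R^2$, that is, $\rho\le3\alpha$.

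(iii) Let $\bar x$ be a cluster point. By (i), $F(x^k)$ decreases to $F(\bar x)$. If $F(p)<F(\bar x)$, then there is $\rho>0$ such that (4.13) holds at all late null steps. Each late null step then reduces $\|z^k-p\|^2$ by at least $\rho\alpha_k$. This is impossible, since $A_N\to\infty$ by (4.12).

Under the additional hypotheses, a cluster point $\bar x$ exists. If $p\ne\bar x$ and $F(p)\le F(\bar x)$, then $F((p+\bar x)/2)<F(\bar x)$, which we have just excluded. So $\bar x$ is Pareto optimal. Since all cluster points have the same value, it is also the only one. □

The order $LR/\sqrt N$ in (ii) cannot be improved by a first-order method with a dimension-free guarantee. This follows by taking equal convex objectives and using the scalar lower bound of Nemirovsky and Yudin [21].

## 5 Final remarks

In dimension at least $m+4$, a continuous memoryless rule that is reliable on nonsmooth convex problems cannot consult the subgradients. Among analytic rules, the only alternatives to scalarization are the pseudomonotone rules, and these give something new only for three or more objectives. For quasiconvex problems, continuity leaves only the rules that follow a single objective.

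These results have analogues in economics. The contrast between constant weights for cardinal information and a single objective for ordinal information parallels the theorems of d'Aspremont and Gevers [8] and Arrow [1]. The two families of Theorem 4.6 correspond to the symmetry and the semidefiniteness of the Slutsky matrix in demand theory [15, 18, 19].

Some hypotheses are certainly needed. For $n=1$, all subgradient steps taken outside the weakly Pareto optimal interval point toward it, so no rule has a trap. We do not know the least dimension in which the classification holds. Continuity cannot be dropped from Theorem 4.7: putting all the weight on a largest objective is the normalized subgradient method for $\max_if_i$, which is reliable.

Beyond $C^2$ smoothness, analyticity is used only to pass from the pointwise alternative for $\beta_u$ to a global one. For $m=2$ every $\beta_u$ is symmetric, so $C^2$ suffices in Theorem 4.6. For $m\ge3$ and rules that are merely smooth, we obtain necessary conditions and sufficient conditions, but no characterization. We also leave open whether the whole sequence of Algorithm B converges without strict quasiconvexity.
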